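# On the Number of Quantizers Needed in Sequential Detection

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number of distinct quantizers that an adaptive sequential detector needs is studied for two simple hypotheses and i.i.d. observations. Consider any test with finite average sample numbers and error probabilities at most $\alpha,\beta\le 1/4$. It is shown that a randomized test using only $O(\varepsilon^{-2}\log(1/\varepsilon))$ quantizers meets the same error bounds and increases both average sample numbers by a factor of at most $1+\varepsilon$. This number does not depend on the distributions, the family of quantizers, their resolution, or the error probabilities, and the exponent 2 is optimal. When $\varepsilon$ is small compared with $1/\log(1/(\alpha\beta))$, the worst-case number is instead $\sqrt{\log(1/(\alpha\beta))/\varepsilon}$, up to powers of $\log(1/\varepsilon)$. Both lower bounds use specially constructed families of quantizers. Finally, for comparator quantizers on a finite alphabet and positive cost coefficients, the optimal cost is approximated and a nearly optimal set of quantizers is found in fully polynomial time.

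## I. Introduction

A sequential detector that controls its own analog-to-digital converter can retune the quantizer after each sample. Fauß, Stein and Poor [1] treated this as a problem of active sequential testing [2], [3] and described the optimal tuning by a Bellman equation; related decentralized models go back to [4]. The optimal quantizer is a function of the current likelihood ratio, and [1] proposes to store this function in a lookup table in the feedback loop.

It is not clear, however, how many different quantizers such a table must contain. As observed in [1], each entry solves a nonconvex problem, and the solution can jump unpredictably with the likelihood ratio. Moreover, an error in the table is paid for at every sample. One might therefore expect the required number of quantizers to grow with the average sample number (ASN), and to grow exponentially with the number of comparators. This number determines both the settings that the hardware must support and the size of the feedback alphabet.

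The existing answers are mostly asymptotic. A fixed quantizer can be suboptimal even to first order [5]. For a fixed model and vanishing error probabilities, two-stage tests with a few quantizers are first-order optimal [6], [7]. Second-order results for finitely many experiments are given in [8], [9], and [10] gives moment conditions under which an experiment can be deleted at a bounded cost. The remainder terms in these results depend on the model. For tests with a fixed sample size, Kazemi, Pensia and Jog [11] proved a nonasymptotic result: for small enough error, repeating a single channel loses at most a factor of about four. None of these results bounds, independently of the model, the number of quantizers needed to come within $1+\varepsilon$ of an optimal sequential test.

This paper makes three contributions. First, such a bound is shown to exist, and its order is found to be $\varepsilon^{-2}$ up to logarithmic factors. Second, for given error probabilities and small $\varepsilon$, the order is found to be $\varepsilon^{-1/2}$, again up to logarithmic factors. Third, an approximation scheme is given for the optimal cost with comparator quantizers on finite alphabets.

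Sec. II defines the problem. The bounds are stated and discussed in Sec. III, and the approximation scheme in Sec. IV. Sec. V presents the two examples behind the lower bounds, and Sec. VI closes with open questions. The proofs of the theorems are in the appendices.

## II. Problem Formulation

Let $X_1,X_2,\ldots$ be i.i.d. with distribution $P_0$ under $\mathcal H_0$ and $P_1$ under $\mathcal H_1$. A *model* consists of these distributions and a family of measurable quantizers $\mathsf q_\theta$, $\theta\in\Theta$, with values in $\{1,\ldots,K\}$. The distribution of $\mathsf q_\theta(X_1)$ under $\mathcal H_i$ is denoted by $Q_{i,\theta}$. The set $\Theta$ is arbitrary, and nothing is assumed about supports or moments.

The detector sees only quantized samples. It chooses each quantizer on the basis of the previous outputs. A *deterministic test* is thus a $K$-ary tree, with a parameter $\theta$ at each inner node and a decision at each leaf. It is *bounded* if the tree is finite. A general test draws a deterministic one by means of a random seed that is independent of the data. The *codebook* of a test is the set of all parameters that it can use, over all seeds and outputs.

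Write $T_i$ for the ASN under $\mathcal H_i$, and $\hat\alpha,\hat\beta$ for the error probabilities under $\mathcal H_0$ and $\mathcal H_1$.

For $\varepsilon\in(0,1/2]$ and $\alpha,\beta\in(0,1/4]$, let $N(\varepsilon,\alpha,\beta)$ be the smallest $N$ with the following property. In every model, and for every test with $T_0,T_1<\infty$, $\hat\alpha\le\alpha$ and $\hat\beta\le\beta$, there is a test with a codebook of size at most $N$ that satisfies
$$
\hat\alpha'\le\alpha,\qquad \hat\beta'\le\beta,\qquad T_0'\le(1+\varepsilon)T_0,\qquad T_1'\le(1+\varepsilon)T_1 .
$$
Let
$$
N(\varepsilon)=\sup_{\alpha,\beta\in(0,1/4]}N(\varepsilon,\alpha,\beta).
$$
A priori, both quantities could be infinite.

The weighted cost of a test is
$$
J=c_0T_0+c_1T_1+\lambda_0\hat\alpha+\lambda_1\hat\beta, \tag{1}
$$
where all four coefficients are positive. The cost in [1] has this form with $(c_0,c_1)=(1-\kappa,\kappa)$. Logarithms are natural, and all constants in $O(\cdot)$ are universal.

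## III. Bounds on the Codebook Size

The first result holds uniformly over the error probabilities.

**Theorem 1 (Universal Codebook Size).** *There is a universal constant $C$ such that, for all $\varepsilon\in(0,1/2]$,*
$$
\frac{1}{C\,\varepsilon^{2}\log^{12}(1/\varepsilon)}\;\le\;N(\varepsilon)\;\le\;\frac{C\log(1/\varepsilon)}{\varepsilon^{2}} .
$$

Far fewer quantizers are needed when the error probabilities are held fixed.

**Theorem 2 (Codebook Size for Given Error Probabilities).** *There is a universal constant $C$ with the following property. Let $\alpha,\beta\in(0,1/4]$, $b=\log(1/(\alpha\beta))$ and $0<\varepsilon\le1/(Cb)$. Then*
$$
\frac1C\sqrt{\frac b\varepsilon}\;\le\;N(\varepsilon,\alpha,\beta)\;\le\;C\sqrt{\frac{b+\log(1/\varepsilon)}{\varepsilon}}\;\log\frac1\varepsilon .
$$
*The lower bound already holds for models with $K=3$.*

The upper bounds are proved in Appendices B and C, and the lower bounds in Appendices E and F.

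Neither upper bound approximates the optimal quantization rule pointwise. Instead, the likelihood ratio is dithered, which makes the cost function smooth. The effect of all samples together is then described by a few linear functionals, and Carathéodory's theorem reproduces these with a few quantizers. This is why the error does not accumulate over the samples. Smoothing a subsolution of a Bellman equation is a technique due to Krylov [12]. The main work here is to choose the amount of dither so that its cost is small in every model.

Several consequences and limitations deserve mention.

- The theorems apply to the optimal tests of [1] whenever both ASNs are finite, for any number of comparators and any signal-to-noise ratio. No continuity of the optimal rule is needed.

- Only the pairs $(Q_{0,\theta},Q_{1,\theta})$ enter the proofs. The theorems therefore hold for any family of experiments with finitely many outcomes in Chernoff's design problem [2] with two simple hypotheses.

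- A feedback word of $R$ bits addresses $2^R$ quantizers. By Theorem 2, for fixed $\alpha,\beta$ and large $R$, the worst-case relative loss in ASN is $4^{-R}$ up to powers of $R$. By Theorem 1, it is $2^{-R/2}$ up to powers of $R$ if the worst case is also taken over $\alpha,\beta$.

- The theorems count the distinct entries of a lookup table. They do not bound the number of likelihood ratio intervals to which these entries are assigned. The codebook itself may depend on the model and on the test being replaced.

A small codebook also limits how often feedback is needed. The following argument is the bundling device used for knapsack problems in [13].

**Corollary 1.** *Consider a test with finite ASNs and error probabilities at most $\alpha,\beta\in(0,1/4]$. Let $\kappa\in[0,1]$ be the prior probability of $\mathcal H_1$, let $T=(1-\kappa)T_0+\kappa T_1$, and let $\varepsilon\in(0,1/2]$. There is a test with the same error bounds that samples in blocks and keeps the quantizer fixed within each block. Under the prior, it takes on average at most $(1+2\varepsilon)T$ samples and $O(\varepsilon^{-3}\log(1/\varepsilon))$ blocks.*

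*Proof.* Simulate the test of Theorem 1, with one buffer of unread outputs for each of its at most $N=N(\varepsilon)$ quantizers. When a requested buffer is empty, refill it with a block of $\lceil\varepsilon T/N\rceil$ samples. The simulated test has the correct distribution, and at most $\varepsilon T$ samples remain unread. The expected number of blocks is at most $(1+2\varepsilon)N/\varepsilon$. ∎

## IV. Computation of the Optimal Cost

Lower bounds on the optimal cost were introduced in [1] because the Bellman equation is difficult to solve. On a finite alphabet, the cost itself can be approximated efficiently.

**Theorem 3 (Approximation Scheme).** *Let $P_0,P_1$ be rational distributions on $\{1,\ldots,m\}$. Let $\Theta$ consist of all partitions of this set into at most $K$ intervals, and let the coefficients in (1) be positive rationals. Denote the infimum of (1) by $J^*$. In time polynomial in the binary input length and in $1/\varepsilon$, one can compute*

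- *a number $\hat J$ with $|\hat J-J^*|\le\varepsilon J^*$, and*
- *a set $S\subset\Theta$ such that the infimum of (1) over tests with codebook in $S$ is at most $(1+\varepsilon)J^*$.*

The proof is in Appendix D. Note that both $|\Theta|$ and the ASN can be exponential in the input length. The algorithm returns a cost and a codebook of polynomial size, but not the quantization rule.

The closest earlier result is the scheme of Jiang and Zhao [13] for the renewal decision problem [14]. There the state moves in one direction only and the actions are listed explicitly. The proof here uses the linear programming approach to dynamic programming [15], with a basis for which the relative error can be controlled.

## V. Examples

Both examples use quantizers of the following form. Each ordinary output $y$ has a probability $Q_0(y)$ and an *advance* $a(y)\ge0$, and $Q_1(y)=e^{-a(y)}Q_0(y)$. The remaining mass of $Q_1$ is placed on one extra output, which is impossible under $\mathcal H_0$. Under $\mathcal H_0$, the log-likelihood ratio is then minus the total advance. The reference tests below decide for $\mathcal H_1$ as soon as the extra output occurs.

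Any finite family of such pairs is a model in the sense of Sec. II. It suffices to let $X$ have one independent coordinate for each $\theta$, and to let $\mathsf q_\theta$ read that coordinate.

### A. Three Outputs and Given Error Probabilities

By symmetry, assume $\beta\le\alpha$. Let $D=\log((1-\alpha)/\beta)$, so that $1<D\le b\le3D$. For a large integer $n$, put
$$
h=\frac D{2n},\qquad d_i=D-ih,\qquad F=e^{1/8}-\frac98 .
$$
Put $h_i=h$ for $0\le i<n$, and $h_n=0$. Quantizer $i\in\{0,\ldots,n\}$ advances by $d_i$ with probability $q_i$, which is called a *jump*. Otherwise it advances by $h_i$. The probability $q_i$ is defined by
$$
q_i(d_i+F)+(1-q_i)h_i=100h . \tag{2}
$$

With probability $\alpha$, the reference test decides for $\mathcal H_1$ without sampling. Otherwise it uses the quantizers $0,1,\ldots,n,n,\ldots$ until the first jump, and then decides for $\mathcal H_0$. Its total advance is then exactly $D$, so its error probabilities are $\alpha$ and $\beta$. Both of its ASNs are finite.

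With only $N$ quantizers, a jump typically misses the threshold by an amount of order $D/N$. Appendix E shows that the resulting loss is quadratic in this amount.

### B. Very Small Error Probabilities

The second example is first described as a renewal decision problem. Actions have prices and random advances, and a *policy* must achieve a prescribed total advance at a small expected price.

Fix an integer $k\ge1$, and put
$$
M=20k,\quad L=M^k,\quad n=4L,\quad p=1/n,\quad \mu=kM,
$$
$$
\Lambda=n+2,\qquad \Omega=2\Lambda^{(n+1)L+1},\qquad \chi(j)=\min\{j/(20n\mu),1\}.
$$
Let $A\in\{0,\ldots,k-1\}$ satisfy $\Pr[A\ge a]=M^{-a}$ for $a<k$. Let $\xi$ be independent of $A$ and uniform on $\{0,\ldots,M-3\}$. Put $Z=M^A\xi$, so that $Z\le L$ and $EZ\le\mu$.

There is an action $(i,j)$ for all integers $0\le i<n$ and $0\le j\le nL$. Its price is
$$
1+\frac{pi}8+\frac{p\chi(j)}{16}\in[1,2].
$$
With probability $p$ it makes a *long move* of size $i\Omega+\Lambda^{j+1}-1$. Otherwise it makes a *short move* of size $\Omega-\Lambda^{j+Z}$, with a fresh copy of $Z$. The required total advance is $d=(n-1)\Omega+1$.

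The remaining distance effectively stores two numbers: the number of whole blocks of length $\Omega$, and the order of magnitude of the remainder. The second number performs a random walk with increments on $k$ different scales. Appendix F shows that a nearly optimal policy must visit order $L^2$ such pairs and needs a separate action for each. It also converts the problem into a detection problem, whose error probabilities are extremely small.

## VI. Conclusion

For two simple hypotheses and i.i.d. data, the performance of any adaptive quantizer can be approached with a number of settings that depends only on the desired accuracy. The worst-case exponent is 2 uniformly over the error probabilities, and $1/2$ when they are fixed. The exact logarithmic factors, the transition between the two regimes, and the case of more than two hypotheses are left open. Particular models, such as Gaussian shifts with comparator quantizers, may need fewer settings than the worst case.

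## Appendix A: Auxiliary Results

The notation of this appendix is used in Appendices B–D. Other symbols are local to the appendix in which they appear.

For $w=(w_0,w_1)\in\mathbb R_+^2$, put
$$
c(w)=c_0w_0+c_1w_1,\qquad g(w)=\min\{\lambda_0w_0,\lambda_1w_1\},\qquad x=\log(w_1/w_0),
$$
and
$$
\Delta_\theta U(w)=U(w)-\sum_yU\bigl(w_0Q_{0,\theta}(y),\,w_1Q_{1,\theta}(y)\bigr).
$$
If $U$ is concave and positively homogeneous, then $\Delta_\theta U\ge0$.

For finite $S\subset\Theta$, let $V_S(w)$ be the infimum of
$$
w_0(c_0T_0+\lambda_0\hat\alpha)+w_1(c_1T_1+\lambda_1\hat\beta)
$$
over bounded deterministic tests with codebook in $S$. Allowing all tests gives the same infimum, since a seed can be fixed and the test truncated. The function $V_S$ is concave and positively homogeneous. Conditioning on the first sample gives the Bellman equation
$$
V_S=\min\Bigl\{g,\ c+\min_{\theta\in S}(V_S-\Delta_\theta V_S)\Bigr\}. \tag{3}
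$$
In particular, $0\le V_S\le g$, and $\Delta_\theta V_S\le c$ for $\theta\in S$.

For $t\in\mathbb R$, define
$$
H_t(w)=\min\{e^tw_0,w_1\},\qquad h_t=\max\{1,e^{-t}\}\,H_t .
$$
Then $h_t(1,1)=1$ and $0\le h_t(w)\le\max\{w_0,w_1\}$. The function $z\mapsto V_S(1,z)$ is concave, bounded, and lies between $0$ and $\lambda_1z$. Integrating its second derivative twice gives a positive measure $\mu_S$ such that
$$
V_S=\int h_t\,\mu_S(dt),\qquad \mu_S(\mathbb R)=V_S(1,1). \tag{4}
$$
This is the standard representation behind the integral formula for $f$-divergences [16].

For a node $v$ of a bounded deterministic test, let $w_v$ be the pair of probabilities of reaching $v$ under the two hypotheses. The sum of $w_v$ over the inner nodes is $(T_0,T_1)$. Telescoping gives
$$
\sum_{v\text{ inner}}\Delta_{\theta_v}U(w_v)=U(1,1)-\sum_{v\text{ leaf}}U(w_v). \tag{5}
$$
The value of (5) for $U=h_t$ is called the *profile* $F(t)$ of the test. It lies in $[0,1]$. It is largest at $t=0$ because $h_t\ge h_0$, and it is 1-Lipschitz because $|\partial_th_t|\le h_t$.

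An *item* is a parameter $\theta$ together with a finite measure $\omega$ on $\mathbb R_+^2$. Its cost is $\int c\,d\omega$, and its profile is $t\mapsto\int\Delta_\theta h_t\,d\omega$. Each inner node is an item, with $\omega$ the unit mass at $w_v$. The next lemma applies to arbitrary items, whether or not they come from a test.

**Lemma 1.** *Consider a bounded deterministic test with cost $J$ and profile $F$, and let $0\le\eta<1$. Suppose that finitely many items with parameters in $S$ have total cost at most $c_0T_0+c_1T_1+\eta$, and total profile at least $F-\eta$ everywhere. Then $V_S(1,1)\le(J+\eta)/(1-\eta)$.*

*Proof.* By (3) and (4), the $\mu_S$-integral of the profile of an item is at most its cost. Hence
$$
\int F\,d\mu_S\le c_0T_0+c_1T_1+\eta+\eta V_S(1,1).
$$
On the other hand, (4), (5) and $V_S\le g$ give
$$
\int F\,d\mu_S\ge V_S(1,1)-\lambda_0\hat\alpha-\lambda_1\hat\beta. \qquad ∎
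$$

A *normalized instance* for $(\alpha,\beta)$ consists of a model with finite $\Theta$, positive coefficients with $\lambda_0\le2/\alpha$ and $\lambda_1\le2/\beta$, and a bounded deterministic test of cost at most 1.

**Lemma 2.** *Suppose that every normalized instance for $(\alpha,\beta)$ admits a set $S\subset\Theta$ with $|S|\le n$ and $V_S(1,1)\le1+\varepsilon/100$. Then $N(\varepsilon,\alpha,\beta)\le5n$.*

*Proof.* Take a test as in the definition of $N$. With probability $\varepsilon/4$, replace it by the majority vote of three independent runs. Since $3a^2-2a^3\le5a/8$ for $a\le1/4$, the new performance vector $(T_0,T_1,\hat\alpha,\hat\beta)$ is at most
$$
u=\Bigl((1+\tfrac\varepsilon2)T_0,\ (1+\tfrac\varepsilon2)T_1,\ (1-\tfrac{3\varepsilon}{32})\alpha,\ (1-\tfrac{3\varepsilon}{32})\beta\Bigr).
$$
All coordinates of $u$ are positive, because a test with $\hat\alpha+\hat\beta<1$ must sample.

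Let $\gamma$ be any positive coefficient vector, scaled so that $\gamma\cdot u=(1+\varepsilon/100)^{-1}$. Fix a suitable seed and truncate the test. Together with the finitely many parameters that it uses, this gives a normalized instance. Some bounded test with at most $n$ quantizers therefore has cost at most
$$
(1+\varepsilon/100)^2\le(1+\varepsilon/32)\,\gamma\cdot u .
$$

Let $\mathcal P$ be the convex hull of the performance vectors of bounded tests with at most $n$ quantizers. By the separation theorem, the closure of $\mathcal P+\mathbb R_+^4$ contains $(1+\varepsilon/32)u$. Hence some point of $\mathcal P$ is at most $(1+\varepsilon/16)u$. By Carathéodory's theorem, this point is attained by a mixture of five tests. The mixture meets all four requirements. ∎

## Appendix B: Proof of the Upper Bound in Theorem 1

Fix a normalized instance and a small $\eta>0$. By Lemmas 1 and 2, it suffices to find items that use $O(\eta^{-2}\log(1/\eta))$ parameters, lose $O(\eta)$ in profile, and add $O(\eta)$ to the cost. One then takes $\eta$ to be a small multiple of $\varepsilon$.

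Note that $T_i\le1/c_i$. Assume $F(0)>\eta$, since otherwise no items are needed. Items of nodes with $w_0w_1=0$ have zero profile and are dropped.

*Step 1: Shape of the profiles.* Define
$$
k_\theta(s)=\begin{cases}\sum_y\bigl(e^sQ_{0,\theta}(y)-Q_{1,\theta}(y)\bigr)^+,&s\le0,\\[2pt] \sum_y\bigl(Q_{1,\theta}(y)-e^sQ_{0,\theta}(y)\bigr)^+,&s\ge0.\end{cases}
$$
Both $k_\theta(s)$ and $e^{-s}k_\theta(s)$ are continuous, bounded, and unimodal with mode 0. The profile of a node is $\max\{f^+,f^-\}$, where
$$
f^+(t)=\Delta_\theta H_t(w)=w_1k_\theta(t-x),\qquad f^-(t)=e^{-t}f^+(t).
$$
The same notation is used for general items. Exchanging the hypotheses reflects $t$ and exchanges $f^+$ and $f^-$.

To *dither* an item by $\delta$ is to replace $w$ by $(e^{-u}w_0,w_1)$, with $u$ uniform on $[0,\delta]$. This does not increase the cost. It replaces $f^+(t)$ by $Ef^+(t-u)$, and $f^-(t)$ by $E[e^{-u}f^-(t-u)]$.

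Write $\mathrm{TV}$ for the total variation of a function on $\mathbb R$. If $f$ is one of the functions $f^\pm$ of a node and $\tilde f$ is its dithered version, then
$$
\mathrm{TV}(\tilde f)\le\frac2\delta\int_{x-\delta}^{x+\delta}f(t)\,dt. \tag{6}
$$
Indeed, $f$ is a mixture of indicators of intervals $I$ that contain $x$. Both convolution kernels have integral at most 1 and total variation $2/\delta$. The convolution of $1_I$ with either kernel therefore has total variation at most
$$
\min\{2,2|I|/\delta\}\le\frac2\delta\,\bigl|I\cap[x-\delta,x+\delta]\bigr| .
$$

*Step 2: Central nodes.* Let $a=4\log(1/\eta)$. The first node on a path with $|x|>a$ is called an *exit node*. An inner node is *upper* if it lies at or below an exit node with $x>a$. It is *lower* if it lies at or below an exit node with $x<-a$. All other inner nodes are *central*.

The total profile $F_c$ of the central nodes is the profile of the tree pruned at the exit nodes. It is thus 1-Lipschitz and lies in $[0,1]$. Dither all central items by $\eta$. Their new total profile is at least
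$$
e^{-\eta}EF_c(t-u)\ge F_c(t)-2\eta .
$$
By (6), the total variations of their profiles sum to at most $(4/\eta)(2a+2\eta)=O(a/\eta)$.

*Step 3: Upper nodes.* Let $G(t)$ be the sum of $H_t(w_v)$ over the exit nodes with $x>a$. Let $G_1(t)$ be the same sum over the leaves at or below these nodes. Both functions are continuous and nondecreasing, and
$$
G(t)\le\min\{1,e^{t-a}\}. \tag{7}
$$
The functions $f^+$ of the upper nodes sum to $G-G_1$. For $t\ge0$, this is their total profile. For $t<0$, their total profile is at most $e^{-t}G(t)\le\eta$. At a loss of $\eta$, it is therefore enough to keep track of $f^+$.

Define
$$
A(\delta)=\max_\theta\frac1\delta\int_{-\delta}^\delta k_\theta(s)\,ds,
$$
extended continuously to $\delta=0$. There are three cases.

1. If $A(0)\le c_1/\eta$, leave the upper items unchanged. The total variations of their functions $f^+$ sum to at most $A(0)T_1\le1/\eta$.
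2. Otherwise, if $A(\delta)=c_1/\eta$ for some $\delta>0$, dither them by this $\delta$. By (6), the total variations sum to at most $2A(\delta)T_1\le2/\eta$. Let $\theta^*$ attain $A(\delta)$.
3. Otherwise, $A(\delta)>c_1/\eta$ for all $\delta$. Each $k_\theta$ is integrable on $(-\infty,0]$, so some $\theta^*$ has $k_{\theta^*}\ge c_1/\eta$ on $[0,\infty)$. Discard the upper items and put $\delta=\infty$.

In cases 2 and 3, the sum of the functions $f^+$ decreases by at most
$$
G(t)-G(t-\delta)=\int1\{s\le t\le s+\delta\}\,dG(s). \tag{8}
$$
This deficit is repaired with two more items.

*Step 4: Repair for $t\ge s_0:=\log(c_0/c_1)$.* For $s\ge s_0$, consider the item with parameter $\theta^*$ that puts total mass $3\eta/c_1$ on points $w=(e^{-x},1)$. In case 2, take $x=\max\{s,x'\}$ with $x'$ uniform on $[s-\delta,s+2\delta]$. In case 3, take $x=s$.

This item has $f^+\ge1$ on $[s,s+\delta]$. In case 3 this is immediate. In case 2, unimodality gives $k_{\theta^*}(t-x)\ge k_{\theta^*}(t-x')$, and $t-x'$ ranges over a set containing $[-\delta,\delta]$. The cost of the item is at most $(3\eta/c_1)(c_0e^{-s}+c_1)\le6\eta$.

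Now mix these items at the locations $\max\{s,s_0\}$ according to $dG(s)$. The result is one item of cost at most $6\eta$ that covers (8) for all $t\ge s_0$.

*Step 5: Repair for $t<s_0$.* Let $a'=3\log(1/\eta)$. By (7), the deficit is at most $\eta$ for $t\le a'$. It remains to cover $[a',s_0]$ when $s_0>a'$.

Let $\theta^\circ$ attain $A(1)$. By unimodality, the integral of any $k_\theta$ over any unit interval is at most $A(1)$. Every inner node of the original test satisfies
$$
\int_0^1w_1k_\theta(t-x)\,dt\le e\,w_0A(1).
$$
For $x\le1$, this follows from $w_1\le ew_0$. For $x>1$, it follows from $k_\theta(t-x)\le e^{1-x}k_\theta(t-1)$. Summing over the nodes and using $F(0)>\eta$ gives
$$
\eta^2/2\le\int_0^1F(t)\,dt\le eA(1)T_0 .
$$
Hence $A(1)\ge\eta^2c_0/6$.

Take the item with parameter $\theta^\circ$, points $w=(e^{-x},1)$, and measure $dx/A(1)$ on $[a'-1,s_0+1]$. It has $f^+\ge1$ on $[a',s_0]$. Its cost is at most
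$$
6\eta^{-2}\bigl[e^{1-a'}+e^{-s_0}(s_0-a'+2)\bigr]\le6(e+2)\eta .
$$

The lower nodes are treated symmetrically, with $f^-$ in place of $f^+$.

*Step 6: Selection.* Keep the at most four repair items. With each other remaining item, associate its profile if it is central, $f^+$ if it is upper, and $f^-$ if it is lower. These functions are continuous lower bounds on the profiles, and their total variations sum to $O(a/\eta)$.

Partition $\mathbb R$ into $O(a/\eta^2)$ intervals, on each of which the variations sum to at most $\eta$. Assign to each item the vector consisting of its cost and the infima of its function over these intervals. By Carathéodory's theorem for cones, the sum of these vectors is a nonnegative combination of $O(a/\eta^2)$ of them. Passing to this combination preserves the cost and lowers the bound on the total profile by at most $\eta$.

The total loss in profile is $O(\eta)$, and so is the added cost. ∎

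## Appendix C: Proof of the Upper Bound in Theorem 2

The proof uses the Richter–Tchakaloff theorem [17]: given $d$ functions that are integrable with respect to a finite positive measure, there is a positive measure with at most $d$ atoms that gives them the same integrals.

**Lemma 3.** *Let $P$ be a Markov kernel whose expected exit time from a Borel set $R$ is bounded, and let $\omega$ be a finite measure. Let $\mathcal G$ be a $d$-dimensional space of bounded Borel functions on $R$. There are finite positive measures $\nu$, with at most $d$ atoms in $R$, and $\omega'$, carried by $R^c$, such that*
$$
\omega(G)=\nu(G-PG)+\omega'(G) \tag{9}
$$
*for every bounded Borel function $G$ whose restriction to $R$ lies in $\mathcal G$.*

*Proof.* Let $\nu_0$ be the occupation measure of the chain started from $\omega$ and killed on leaving $R$. With $G_R=1_RG$, it satisfies $\nu_0(G_R-PG_R)=\omega(G_R)$. Replace $\nu_0$ by a measure $\nu$ with at most $d$ atoms that preserves these identities. Then take $\omega'=1_{R^c}(\omega+\nu P)$. ∎

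Fix a normalized instance and a small $\eta\le1/b$. Put
$$
B=b+\log(1/\eta),\qquad r=\sqrt{B\eta}/4\le1/2,\qquad V=V_\Theta .
$$
Normalize states by $w_0+w_1=1$, so that homogeneous functions become functions of $x\in[-\infty,\infty]$. Then $h_t\le1$, $\mu_\Theta(\mathbb R)\le1$ and $V\le1$.

Let $\mathcal C=\{x:|x|\le B,\ V<g\}$. For $x\in\mathcal C$, let $\theta(x)$ be the first minimizer in (3) with $S=\Theta$. Let $P$ be the resulting transition kernel of the posterior, so that $G-PG=\Delta_{\theta(x)}G$. On $\mathcal C$,
$$
V-PV=c\ge\min\{c_0,c_1\}.
$$
Lemma 3 therefore applies to every Borel subset of $\mathcal C$. Outside $\mathcal C$ one has $g-V\le\eta$, since $g\le\eta$ for $|x|>B$.

*Step 1: Scales.* For $j\ge0$, put
$$
r_j=r4^{-j},\qquad t_j=2^{-j-1},\qquad \delta_j=t_jr_j,\qquad \eta_j=\eta2^{-j}.
$$
The states near which $V$ is strongly curved at scale $j$ form the set
$$
Z_j=\bigl\{x\in\mathbb R:\ \delta_j\,\mu_\Theta([x-2r_j,x+2r_j])>\eta_j\bigr\}.
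$$
A subset of $Z_j$ with mutual distances greater than $4r_j$ has fewer than $\delta_j/\eta_j$ points. Hence $Z_j$ is covered by at most $\delta_j/\eta_j$ intervals of length $8r_j$. Let $j^*$ be the first index with $\delta_j\le\eta_j$. Then $Z_{j^*}$ is empty and $\delta_{j^*}\ge\eta^2/8$.

Put $R_0=\mathcal C$, and $R_j=\mathcal C\cap Z_{j-1}$ for $1\le j\le j^*$. Partition $\mathbb R$ into intervals of length $\delta_j/64$, and call those that meet $R_j$ the *$j$-cells*. Their number $n_j$ is $O(B/r)$ for $j=0$, and $O(2^{-j}r/\eta)$ for $j\ge1$. Thus
$$
\sum_jn_j=O\bigl(\sqrt{B/\eta}\bigr). \tag{10}
$$

*Step 2: The codebook.* Choose an integer $m=O(\log(1/\eta))$ such that
$$
\frac{6(m+1)2^{-m}}{\delta_j}\le\frac{\eta_j}{6B+6}\qquad\text{for all }j\le j^*. \tag{11}
$$
Let $\Phi_j$ be the integral of $h_t$ over all $t$ in the $j$-cells. It is concave and lies between $0$ and $2B+2$.

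Let $\mathcal G_j$ consist of the functions on $R_j$ that, on each $j$-cell $I$, are linear combinations of
$$
w_0,\quad w_1,\quad V,\quad \Phi_j,\quad\text{and}\quad \int_It^iH_t\,dt\quad(0\le i<m).
$$
This space contains the constants and has dimension at most $n_j(m+4)$.

Let $\omega_{j^*}$ be the unit mass at $x=0$. For $j=j^*,\ldots,0$, apply Lemma 3 to $(R_j,\omega_j,\mathcal G_j)$ to obtain $\nu_j$ and $\omega_j'$. Let $\omega_{j-1}$ be the restriction of $\omega_j'$ to $\mathcal C$. Then $\omega_j'$ has the same mass as $\omega_j$, each $\omega_j$ is carried by $\mathbb R\setminus Z_j$, and $\omega_{-1}=0$.

Let $S$ consist of the parameters $\theta(x)$ at the atoms of all $\nu_j$. By (10),
$$
|S|=O\bigl(\sqrt{B/\eta}\,\log(1/\eta)\bigr).
$$
Write $U=V_S$, $\bar U=U(1,1)$ and $\Gamma=U-V\ge0$. It remains to bound $\Gamma$ at $x=0$.

*Step 3: Dither is cheap outside $Z_j$.* Let $\log a$ be the sum of $m+1$ independent uniform variables on an interval of length $\ell=\delta_j/(2m+2)$. Place this interval so that $Ea=1$. It then contains 0, and so $|a-1|\le\delta_j$. Define
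$$
U_j(w)=EU(aw_0,w_1),\qquad \Gamma_j=U_j-V .
$$
Jensen's inequality gives $\Gamma_j\le\Gamma$. Since $\Delta_\theta U_j\le c$ for $\theta\in S$,
$$
\nu_j(\Gamma_j-P\Gamma_j)\le0. \tag{12}
$$

In the other direction, it is claimed that
$$
(1-t_j)\Gamma(x)\le\Gamma_j(x)+\eta_j\qquad\text{for }x\in\mathbb R\setminus Z_j. \tag{13}
$$
Let $l(s)$ be the chord of $s\mapsto V(sw_0,w_1)$ over $[1-r_j,1+r_j]$, and put $\pi=V(w)-l(1)$. In (4), the function $h_t$ contributes to $\pi$ only if $|t-x|\le2r_j$, and then by at most $r_j$. Hence $t_j\pi\le\eta_j$.

The function $W(s)=U(sw_0,w_1)-l(s)$ is concave on this interval. It is nonnegative there because $U\ge V$. Therefore
$$
W(a)\ge(1-|a-1|/r_j)W(1)\ge(1-t_j)W(1).
$$
Taking expectations gives $\Gamma_j+\pi\ge(1-t_j)(\Gamma+\pi)$, which implies (13).

*Step 4: $U_j$ nearly lies in $\mathcal G_j$.* By (4), $U=\int H_t\,\sigma(dt)$ with $\sigma(dt)=\max\{1,e^{-t}\}\mu_S(dt)$. Since $H_t(aw_0,w_1)=H_{t+\log a}(w)$,
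$$
U_j=\int H_t\,\rho(t)\,dt,
$$
where $\rho$ is the convolution of $\sigma$ with the density of $\log a$.

Differentiating a convolution with a uniform density produces a difference quotient. Consequently $\rho^{(m-1)}$ is locally Lipschitz, and almost everywhere
$$
|\rho^{(m)}(t)|\le2^m\ell^{-m-1}\sigma([t-\delta_j,t+\delta_j]).
$$
On a $j$-cell $I$, let $p_I$ be the Taylor polynomial of $\rho$ of degree $m-1$ at an endpoint. Using $m!\ge(m/e)^m$ and (11), one obtains for $t\in I$
$$
|\rho(t)-p_I(t)|\le\frac{2^{-m}}{\ell}\,\sigma([t-1,t+1])\le\zeta\max\{1,e^{-t}\},\qquad \zeta=\frac{\eta_j\bar U}{6B+6}.
$$
The function $\mathcal E=\sum_I\int_IH_t\,(\rho-p_I)\,dt$ therefore satisfies
$$
|\mathcal E|\le\zeta\Phi_j,\qquad |\mathcal E-P\mathcal E|\le\zeta(\Phi_j-P\Phi_j). \tag{14}
$$
For $t\notin I$, the function $H_t$ is linear in $w$ on the cell $I$. Hence the restriction of $\Gamma_j-\mathcal E$ to $R_j$ lies in $\mathcal G_j$.

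*Step 5: Summation.* Applying (9) to $\Phi_j$ gives $\nu_j(\Phi_j-P\Phi_j)\le2B+2$. Now apply (9) to $\Gamma_j-\mathcal E$, and use (12) and (14). This yields
$$
\omega_j(\Gamma_j)\le\omega_j'(\Gamma_j)+3\zeta(2B+2)\le\omega_j'(\Gamma)+\eta_j\bar U .
$$
Outside $\mathcal C$ one has $\Gamma\le g-V\le\eta$. Together with (13), this gives
$$
(1-t_j)\,\omega_j(\Gamma)\le\omega_{j-1}(\Gamma)+\eta\,\omega_j'(\mathcal C^c)+\eta_j(1+\bar U).
$$
The masses $\omega_j'(\mathcal C^c)$ sum to at most 1, and $\prod_j(1-t_j)>1/4$. Hence $\Gamma(0)\le4(3\eta+2\eta\bar U)$. The state $x=0$ is $w=(1/2,1/2)$, so
$$
\bar U\le1+2\Gamma(0)\le1+24\eta+16\eta\bar U .
$$
Take $\eta$ to be a small multiple of $\varepsilon$ and apply Lemma 2. ∎

## Appendix D: Proof of Theorem 3

Put $z_-=\min\{c_0,\lambda_0\}/\lambda_1$ and $z_+=\lambda_0/\min\{c_1,\lambda_1\}$. On each side of $[z_-,z_+]$, the function $g(1,z)$ is linear and at most $c(1,z)$. Hence $V=V_\Theta$ equals $g$ there, and (4) takes the form
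$$
V(w)=\int_{[z_-,z_+]}\min\{\zeta w_0,w_1\}\,\sigma(d\zeta),\qquad \int d\sigma=\lambda_1,\qquad\int\zeta\,d\sigma=\lambda_0 .
$$

Let $n\ge2$ be an integer, and let $\log a$ have density $(n/2)e^{-n|u|}$. Then $Ea=n^2/(n^2-1)\le e^{1/n}$. Define
$$
\varphi_\zeta(w)=E\min\{a\zeta w_0,w_1\}.
$$
Let $\mathcal Z$ be a geometric grid of ratio $1+n^{-2}$ that starts at $z_-$ and covers $[z_-,z_+]$. Its size is polynomial in $n$ and the input length.

Consider the linear program that maximizes $U(1,1)$ over $U=\sum_{\zeta\in\mathcal Z}\sigma_\zeta\varphi_\zeta$, subject to $\sigma_\zeta\ge0$ and
$$
\sum_\zeta\sigma_\zeta\le\lambda_1,\qquad Ea\sum_\zeta\zeta\sigma_\zeta\le\lambda_0,\qquad \Delta_\theta U(1,z)\le c(1,z)\quad(\theta\in\Theta,\ z\in\mathcal Z). \tag{15}
$$
Denote its value by $\hat J$.

Changing $\log\zeta$ or $\log w_0$ by at most $n^{-2}$ changes the density of $\log(a\zeta w_0)$ by a factor of at most $e^{1/n}$. Both $\varphi_\zeta(w)$ and $\Delta_\theta\varphi_\zeta(w)$ are integrals of nonnegative functions against this density. They therefore change by at most the same factor.

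Let $U$ be feasible. The first two constraints give $U\le g$. For $w_1/w_0\in[z_-,z_+]$, comparison with a neighboring grid point gives $\Delta_\theta U\le e^{2/n}c$. Elsewhere, $\Delta_\theta U\le U\le g\le c$. By (5), $e^{-2/n}U(1,1)$ is at most the cost of every bounded test.

Conversely, consider $\tilde V(w)=EV(aw_0,w_1)=\int\varphi_\zeta(w)\,\sigma(d\zeta)$. It satisfies $\Delta_\theta\tilde V\le e^{1/n}c$ and
$$
\tilde V(1,1)\ge E\min\{a,1\}\,V(1,1)\ge(1-1/n)V(1,1).
$$
Moving the mass of $\sigma$ to neighboring grid points and multiplying it by $e^{-2/n}$ gives a feasible point. Thus
$$
e^{-3/n}(1-1/n)\,V_\Theta(1,1)\le\hat J\le e^{2/n}\,V_\Theta(1,1). \tag{16}
$$
This argument is valid for every finite set of quantizers.

All coefficients in (15) are rationals of polynomial length, because
$$
E\min\{ay,1\}=\begin{cases}yEa-\dfrac{y^n}{2(n-1)},&y\le1,\\[6pt] 1-\dfrac{y^{-n}}{2(n+1)},&y\ge1.\end{cases}
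$$
For given $U$ and $z$, maximizing $\Delta_\theta U(1,z)$ means minimizing $\sum_IU(P_0(I),zP_1(I))$ over partitions into at most $K$ intervals $I$. This is a shortest path problem on $m+1$ vertices; compare [18]. The constraints can therefore be separated in polynomial time.

For a rational polytope with a polynomial-time separation oracle, the ellipsoid method finds the optimal value in polynomial time. It also finds polynomially many of the constraints that yield the same value [19, Ch. 6]. Let $S$ be the set of quantizers in these constraints. The program (15) with $S$ in place of $\Theta$ then also has value $\hat J$. Applying (16) to both $\Theta$ and $S$, with $n$ a sufficiently large multiple of $1/\varepsilon$, proves the theorem. ∎

## Appendix E: Proof of the Lower Bound in Theorem 2

Fix $N\ge1$. Consider the model of Sec. V-A with $n=800n'$, where $n'$ is a multiple of $8N$ so large that $h\le1/8$. By (2),
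$$
\frac{40h}{D}=\frac{20}n\le q_i\le\frac{200}n .
$$
Work under $\mathcal H_0$, and let $d$ denote $D$ minus the total advance so far. Define
$$
\psi(d)=\begin{cases}e^d-1-d,&d\le1/8,\\ F,&d\ge1/8,\end{cases}\qquad v(d)=1+d+\psi(d).
$$
Then $v$ is increasing and $0<v(d)\le e^d$. Moreover,
$$
\psi(d)\ge\tfrac13\min\{d^2,\tfrac1{64}\},\qquad \psi(-D/4)\ge D/40 .
$$

*Step 1: Slack.* The *slack* of quantizer $i$ at $d$ is $100h$ minus the expected decrease of $v$. By (2), it equals
$$
s_i(d)=q_iF+q_i\psi(d-d_i)+(1-q_i)\psi(d-h_i)-\psi(d).
$$
The slack is always nonnegative:

- For $d\ge1/4$, it equals $q_i\psi(d-d_i)$.
- For $d\le0$, the claim follows because $\psi$ decreases on the negative axis.
- For $0<d<1/4$, the second term is at least $q_i\psi(-D/4)\ge h$, and the other terms sum to at least $-h$.

Consider a test with $T_0<\infty$ and error probabilities at most $\alpha,\beta$. Let $d_\tau$ be the final value of $d$, and let $\mathcal A$ be the event that the test decides for $\mathcal H_0$. A change of measure gives
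$$
E_0[e^{d_\tau};\mathcal A]\le\beta e^D=1-\alpha .
$$
Let $\Sigma$ be the expected sum of all slacks, including the terminal slack $e^{d_\tau}-v(d_\tau)$ on $\mathcal A$. On the complement of $\mathcal A$, which has probability at most $\alpha$, one has $v(d_\tau)\le v(D)$. Optional stopping gives
$$
100h\,T_0\ge(1-\alpha)(v(D)-1)+\Sigma .
$$
The reference test attains equality with $\Sigma=0$, and $v(D)-1\le2D$. Any test whose $T_0$ is within a factor $1+\varepsilon$ of that of the reference test therefore satisfies
$$
\Sigma\le2\varepsilon D. \tag{17}
$$

*Step 2: A small codebook forces slack.* Suppose that the test uses at most $N$ quantizers. Follow it until it jumps, stops, or has advanced $n'$ times by $h$. Before this happens, $d\ge3D/4$.

The quantizers $i<n$ are used at most $n'$ times in this phase, so they cause a jump with probability at most $1/4$. The test decides for $\mathcal H_1$ with probability at most $1/4$. Hence, with probability at least $1/2$, the phase ends in one of three ways.

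1. *Quantizer $n$ jumps.* Each of its uses in the phase has slack $q_nF$. Thus $\Sigma$ is at least $F$ times the probability of this event.
2. *The test decides for $\mathcal H_0$.* The terminal slack is then at least $F$.
3. *The test advances $n'$ times by $h$.* Then, for each $l<n'$, some quantizer $i$ in the codebook was used at $d_l$, with slack $q_i\psi((i-l)h)$. At least half of these indices $l$ are at distance at least $n'/(8N)$ from the codebook. Since $n'h=D/1600$ and $n'q_i\ge1/40$, the slacks sum to at least a constant times $\min\{D^2/N^2,1\}$.

Therefore $\Sigma\ge\min\{D^2/N^2,1\}/C_1$ for a universal constant $C_1$. If $\varepsilon<1/(2C_1b)$, then (17) forces
$$
N^2\ge\frac{D}{2C_1\varepsilon}\ge\frac{b}{6C_1\varepsilon}. \qquad ∎
$$

## Appendix F: Proof of the Lower Bound in Theorem 1

Consider a possibly randomized policy for the problem of Sec. V-B, and let $S$ be the set of its actions. Generate independent variables $Z_t=M^{A_t}\xi_t$ for $0\le t<n$. Follow the policy along the path on which every move is short. The actual run reaches step $t$ of this path with probability $(1-p)^t\ge1/4$, independently of the path.

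Let $j_t$ be the second index of the action at step $t$. Put
$$
i_t=n-1-t,\qquad \ell_0=0,\qquad \ell_{t+1}=\max\{\ell_t,\,j_t+Z_t\},\qquad \bar\ell_t=\sum_{s<t}Z_s .
$$
After $t$ short moves, the remaining distance is $i_t\Omega+y_t$, where $y_t=1+\sum_{s<t}\Lambda^{j_s+Z_s}$. In particular,
$$
\Lambda^{\ell_t}\le y_t<\Lambda^{\ell_t+1}\le\Omega/2 .
$$

The *reference policy* uses the action $(i_t,\ell_t)$, so that $\ell_t=\bar\ell_t$. It finishes at its first long move, or after $n$ short moves. Its expected price is at most $2n$.

*Step 1: The excess price.* Call step $t$ *good* if its action is $(i_t,j)$ with $j\ge\ell_t$, and *bad* otherwise. Let $I_t$ be the indicator that step $t$ is bad, and put $I=\sum_tI_t$.

Every action has price at least 1 and mean advance at most $2\Omega$. Finishing from a distance $d'>0$ therefore costs at least $\max\{1,d'/(2\Omega)\}$ on average. Charge each step its price plus $p$ times the expected cost of finishing after a long move. A bad action $(i,j)$ is then charged at least $1+pi_t/8+p/8$:

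- If $i>i_t$, the price alone is this large.
- If $i<i_t$, a long move leaves a distance of at least $(i_t-i)\Omega/2$, which costs at least $(i_t-i)/4$.
- If $i=i_t$ and $j<\ell_t$, a long move leaves a positive distance, which costs at least 1.

The excess $\mathcal X$ of the expected price over that of the reference policy thus satisfies
$$
\mathcal X\ge\frac p{16}\sum_{t<n}(1-p)^t\,E\bigl[I_t+\chi(\ell_t)-\chi(\bar\ell_t)\bigr]. \tag{18}
$$

*Step 2: A nearly optimal policy barely disturbs the walk.* Put $u_t=\ell_{t+1}-\ell_t-Z_t$, and
$$
U^+=\sum_{t<n/2}u_t^+,\qquad U^-=\sum_{t<n}u_t^- .
$$
One has $u_t^-\le I_tZ_t$, and $Z_t$ is independent of $I_t$. Hence $EU^-\le\mu EI$.

Furthermore, $\ell_t\ge\bar\ell_t-U^-$ for all $t$, and $\ell_t\ge\bar\ell_t+U^+-U^-$ for $t\ge n/2$. The function $\chi$ is nondecreasing with Lipschitz constant $1/(20n\mu)$. Substituting into (18) gives
$$
\mathcal X\ge\frac{EI}{80n}+\frac1{128}\,E\Bigl[\min\Bigl\{\frac{U^+}{20n\mu},\frac12\Bigr\};\ \bar\ell_n\le10n\mu\Bigr]. \tag{19}
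$$

Let $\zeta=1/(160kM^2)$, and suppose that
$$
\mathcal X\le\frac{\zeta}{10^5\mu}. \tag{20}
$$
Markov's inequality gives $\Pr[\bar\ell_n>10n\mu]\le0.1$. Combined with (19), it also gives
$$
EI\le0.01L,\qquad \Pr[U^++U^->2\zeta n]\le0.13 . \tag{21}
$$

*Step 3: A typical step.* Choose $t$ uniformly from $\{L,\ldots,2L-1\}$, independently of everything else. Consider three events.

- (a) Step $t$ is good.
- (b) For every $0\le a<k$, the last time $s_a<t$ with $A_{s_a}\ge a$ exists and satisfies $s_a\ge t-M^{a+1}$ and $A_{s_a}=a$.
- (c) For every $0\le a<k$, one has $\sum_{s=t-M^{a+1}}^{t}|u_s|<M^{a-1}$.

By (21), event (a) fails with probability at most $0.01$. Event (b) fails with probability at most $k(e^{-M}+1/M)\le0.1$.

On a path with $U^++U^-\le2\zeta n$, the sum in (c) has average at most $16\zeta M^{a+1}$ over $t$. Hence (c) fails with probability at most $0.13+16kM^2\zeta=0.23$. All three events hold with probability greater than $1/2$.

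*Step 4: Counting actions.* Condition on $t$, on the seed of the policy, and on all $A_s$, and assume that (b) holds. Then $s_{k-1}<\cdots<s_0$. Condition also on all $\xi_s$ except the $k$ digits $\xi_{s_a}$. The vector of these digits is uniform on a set of size $(M-2)^k\ge0.9L$.

It is claimed that distinct digit vectors satisfying (a) and (c) lead to distinct values of $j_t$. By (a),
$$
j_t=\bar\ell_t+\sum_{s\le t}u_s .
$$
Let $a$ be the largest index at which the two vectors differ. The two values of $\bar\ell_t$ differ by at least
$$
M^a-(M-3)\frac{M^a-1}{M-1}\ge2M^{a-1}.
$$
The two paths have the same $u_s$ for $s<s_a$. By (b) and (c), the two sums of $u_s$ over $s_a\le s\le t$ differ by less than $2M^{a-1}$. This proves the claim.

The conditional probability of (a) and (c) is therefore at most $|\{j:(i_t,j)\in S\}|/(0.9L)$. Averaging over $t$ gives $1/2\le|S|/(0.9L^2)$. Thus (20) implies $|S|\ge L^2/3$.

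Put $\varepsilon_k=\zeta/(4\cdot10^5\mu n)$, which is a constant multiple of $1/(k^5L)$. Since the reference price is at most $2n$, every policy within a factor $1+2\varepsilon_k$ of it satisfies (20). Such a policy uses at least $L^2/3$ actions.

*Step 5: Conversion to a detection problem.* Let $G$ be large. Replace an action of price $\pi$ by the following quantizer, in the form of Sec. V. With probability $1-1/\pi$ it is *idle*, meaning that it advances by 0. Otherwise it advances by $G$ times the advance of the action. Put $\alpha=\beta=e^{-Gd}$.

Repeat each action of the reference policy until it is not idle, and decide for $\mathcal H_0$ when the policy finishes. This test has finite ASNs and meets the error bounds. Its $T_0$ equals the reference price.

Conversely, take any test with $T_0<\infty$ that meets the error bounds. Under $\mathcal H_0$, generate the idle outputs from independent uniform variables, and regard these as part of the seed. The non-idle samples then form a sequence of actions with expected total price $T_0$.

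By a change of measure, the test decides for $\mathcal H_0$ after a total advance of at most $G(d-1)$ with probability at most $\beta e^{G(d-1)}=e^{-G}$. It decides for $\mathcal H_1$ with probability at most $e^{-G}$. In these cases the required advance can be completed with any action in its codebook, at a price of at most $2d$. The test thus yields a policy of expected price at most $T_0+4de^{-G}$ that uses no further actions. For large $G$, Step 4 now gives
$$
N(\varepsilon_k)\ge L^2/3 .
$$

Finally, for small $\varepsilon$, take the largest $k$ with $\varepsilon_k\ge\varepsilon$. Then $k\le\log(1/\varepsilon)$ and $\varepsilon_k/\varepsilon_{k+1}=O(k)$, so $1/L=O(\varepsilon k^6)$. Since $N(\varepsilon)\ge N(\varepsilon_k)$, the lower bound follows. For $\varepsilon$ bounded away from zero, it follows from $N(\varepsilon)\ge1$. ∎
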